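\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Optimal Heavy-Traffic Delay for Job Parallelism\\ in Large-Scale Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When several servers can work on the same job, delay depends on how each server divides its effort. We study $n$ unit-speed servers fed by a Poisson stream of rate $n\lambda$, where each job can be processed, in parallel if desired, by a uniformly random set of $d\geq 2$ servers. Job sizes have unit mean and finite variance. For fixed $d$, in the limit $n\to\infty$ followed by $\lambda\to1$, we show that the minimum mean delay over all size-blind scheduling policies is $(c+o(1))\log(1/(1-\lambda))$, with an explicit constant $c\geq0$. For exponential sizes the minimum is
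$\frac1d\log_d(1/(1-\lambda))+O(1)$.
To leading order, this improves on joining the shortest of $d$ queues by a factor $d$, and on first-come-first-served redundancy and processor sharing by a factor of at least $d\log d/(d-1)$. The last comparison answers a question of Ganesh and Mukhopadhyay. Every other size distribution has a strictly smaller constant $c$. Our policies keep most of the backlog in a rarely used reserve, where one job protects $d$ servers against idleness.
\end{abstract}

\section{Introduction} \label{sec:intro}

Suppose that jobs of unit mean size arrive at rate $n\lambda$ to $n$ servers of unit speed. Each job comes with a random set of $d$ servers that are able to process it, and it leaves once their combined work on it equals its size. Ganesh and Mukhopadhyay~\cite{GM} proposed this as a model of job parallelism. They took sizes to be exponential and let every server use processor sharing (PS). Their mean-field calculation predicts a mean delay of $O(\log\frac1{1-\lambda})$ for large $n$ and $d\geq2$, against $\frac1{1-\lambda}$ for $d=1$. After studying optimal allocations for a static set of jobs, they asked whether some other allocation of effort, centralised or distributed, does better than PS in the dynamic system.

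The question is of interest beyond parallel processing, because the main ways of using $d$ random choices are all scheduling policies in this model. A job may join the shortest of its $d$ queues, a rule known as SQ($d$). It may wait in all $d$ queues in first-come-first-served (FCFS) order, and be processed by the first server to reach it or by every server that reaches it. For exponential sizes, the large-system delay of SQ($d$) is asymptotic to $\frac1{\log d}\log\frac1{1-\lambda}$ as $\lambda\to1$, and that of both FCFS rules is asymptotic to $\frac1{d-1}\log\frac1{1-\lambda}$~\cite{Mitz,HV}. These results concern particular rules. They do not tell us how much can be gained from $d$ random choices.

We determine this gain for fixed $d$, letting $n\to\infty$ and then $\lambda\to1$. For exponential sizes, the smallest mean delay attainable without knowledge of job sizes is
\begin{equation}\label{eq:headline}
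\frac{1}{d\log d}\,\log\frac1{1-\lambda}+O(1).
\end{equation}
None of the rules above attains it. We also find the optimal leading constant for every size distribution with finite variance.

There is a simple explanation for \eqref{eq:headline}. A typical server can be idle only a fraction $1-\lambda$ of the time. Jobs that it can process arrive at rate about $d$ and it completes them at rate one, so a stock of $K$ such jobs runs out with probability at least about $d^{-K}$. Each server therefore needs access to about $\log_d\frac1{1-\lambda}$ jobs. SQ($d$) gives each server a private stock of this size. But the bottom of such a stock is hardly ever needed, so it can be shared by $d$ servers, which divides the number of waiting jobs by $d$. The difficulty is that a server which uses a shared job takes it away from $d-1$ others, and these may then be driven to use shared jobs of their own.

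\subsection{Contributions}

Section~\ref{sec:main} states the main theorem. The optimal constant is $1/(dv^*)$, where $v^*$ measures the greatest protection against idleness that one partly served job can give. It depends on the size distribution, and the exponential distribution is the unique worst case. We also prove there that, for exponential sizes, the constant of PS is at least $1/(d-1)$. Hence PS is suboptimal in heavy traffic for every $d\geq2$.

In Section~\ref{sec:lower} we prove the lower bound. It holds for every $n$, every $\lambda<1$ and every size-blind policy, and needs no variance assumption.

In Section~\ref{sec:policy} we construct the \emph{reserve policy}. Its shared stock is arranged in layers, and a server draws on a deep layer only during a deep or long shortage. Section~\ref{sec:cavity} passes to the limit $n\to\infty$ and shows that this prevents shortages from spreading. Section~\ref{sec:uniform} bounds the number of jobs in the limit, uniformly in time. In Section~\ref{sec:longrun}, periodic restarts turn this bound into one on the long-run delay of large finite systems. No independence ansatz or interchange of limits is assumed.

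\subsection{Related work}

The analysis of SQ($d$) goes back to~\cite{VDK,Mitz}. With exponential sizes, our model coincides with cancel-on-complete redundancy with independent replicas, which was solved under FCFS by Gardner \emph{et al.}~\cite{Gardner}. Hellemans and Van Houdt~\cite{HV} computed the heavy-traffic constants of this and several other rules from their mean-field limits, whose validity is established in~\cite{BLP,SS}. Their value $1/(d-1)$ is the smallest constant for exponential sizes in this model that we know of in earlier work. Balanced fairness~\cite{BC} gives the same mean delay for general sizes.

Gast and Van Houdt~\cite{GV} developed approximations for several service disciplines in the exponential model, and found FCFS to be the best of those they compared. Optimal policies are known for exponential sizes when the server sets are nested~\cite{GHHR,ARV}, a structure that random sets do not have. If $\lambda\to1$ with $n$ fixed, FCFS redundancy already achieves full resource pooling~\cite{CBL}. The gap found here appears with the opposite order of limits.

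Several of our ingredients have precedents. Safety stocks that prevent idleness are a standard device in the control of parallel servers~\cite{BW}. Tsitsiklis and Xu~\cite{TX} obtain logarithmic delay by directing shared capacity to the longest queues, so that short queues drift upwards. Our passage to a tree follows the cavity approach of Bramson \emph{et al.}~\cite{BLP}. To our knowledge, the layered shared reserve and the optimal constant are new.

\section{System Model and Notation} \label{sec:model}

Fix $d\geq2$. There are $n\geq d$ servers, and jobs arrive as a Poisson process of rate $n\lambda$, where $\lambda=1-\epsilon\in(0,1)$. Each job has a size distributed as $S$, where $S>0$ and $\E S=1$, and a uniformly random set of $d$ compatible servers. All sizes and sets are independent. A server may divide its unit capacity among its compatible jobs in any way, or leave some unused. A job departs when the total service it has received reaches its size. The system starts empty.

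Let $\F_t$ be generated by the arrival times, server sets, service received and departures up to time $t$, together with any independent randomisation. A policy is \emph{size-blind} if its decisions at time $t$ depend only on $\F_t$. It may be centralised, preemptive and time-dependent, and it may know $n$, $\lambda$ and the law of $S$. With $N(t)$ the number of jobs present, we define the mean delay of a policy through Little's formula,
\[
T=\limsup_{t\to\infty}\frac1{n\lambda t}\int_0^t\E N(s)\,\dd s .
\]
We write $T_n^*(\lambda)$ for the infimum of $T$ over size-blind policies.

Let $\theta$ be the unique positive solution of
\begin{equation}\label{eq:theta}
\theta=d\,\bigl(1-\E e^{-\theta S}\bigr).
\end{equation}
For $a\geq0$ with $\prob(S>a)>0$, let $S_a$ have the law of $S-a$ given $S>a$, and put
\[
v(a)=-\log\E e^{-\theta S_a},\qquad v^*=\sup_a v(a)\in(0,\infty].
\]
An $M/G/1$ queue with arrival rate $d$ and initial work $w$ eventually empties with probability $e^{-\theta w}$. Adding a job that has already received service $a$ multiplies this probability by $e^{-v(a)}$.

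\section{The optimal delay} \label{sec:main}

\begin{theorem}\label{thm:main}
Fix $d\geq2$ and the law of $S$.
\begin{enumerate}
\item If $v^*<\infty$, there is a constant $C$ such that, for all $n\geq d$ and $\lambda\in(0,1)$,
\[
T_n^*(\lambda)\geq\frac1{dv^*}\log\frac1{1-\lambda}-C .
\]
\item Suppose that $\E S^2<\infty$. For every $a\geq0$ with $\prob(S>a)>0$ there are constants $C_a$ and $\lambda_a<1$ such that, for all $\lambda\in(\lambda_a,1)$,
\[
\limsup_{n\to\infty}T_n^*(\lambda)\leq\frac1{d\,v(a)}\log\frac1{1-\lambda}+C_a .
\]
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:lower}--\ref{sec:longrun}. We first describe its consequences.

\begin{corollary}\label{cor:main}
Suppose that $\E S^2<\infty$. As $\lambda\to1$, both $\liminf_nT_n^*(\lambda)$ and $\limsup_nT_n^*(\lambda)$ equal
\[
\frac1{dv^*}\log\frac1{1-\lambda}+o\Bigl(\log\frac1{1-\lambda}\Bigr),
\]
where $1/\infty=0$. The error is $O(1)$ if the supremum defining $v^*$ is attained. Moreover $v^*\geq\log d$, with equality if and only if $S$ is exponential.
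\end{corollary}

\begin{proof}
Only the last sentence needs proof. Let $F$ be the law of $S$, let $\bar F(a)=\prob(S>a)$, and let $G(a)=\E[e^{-\theta(S-a)};S>a]$. Then $G\geq e^{-v^*}\bar F$ and $\int_0^\infty\bar F=1$, while $\int_0^\infty G=(1-\E e^{-\theta S})/\theta=1/d$. Hence $v^*\geq\log d$.

Equality forces $G=\bar F/d$, at every $a$ by right-continuity. This says that $e^{-\theta a}\bar F(a)=d\int_{(a,\infty)}e^{-\theta s}F(\dd s)$. Differentiating gives $(d-1)F(\dd a)=\theta\bar F(a)\,\dd a$, so $S$ is exponential. Conversely, for exponential $S$ we have $\theta=d-1$ and $v(a)=\log d$ for all $a$.
\end{proof}

This gives \eqref{eq:headline}. The supremum is also attained, at $a=0$, whenever every $S_a$ is stochastically smaller than $S$, as for deterministic and Erlang sizes. For Pareto sizes with finite variance $v^*=\infty$, and the optimal delay is sublogarithmic. Table~\ref{tab:constants} evaluates the constant in a few cases.

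\begin{table}[htb]
\centering
\begin{tabular}{l|c|c|c}
Size distribution (unit mean) & $\theta$ & $v^*$ & $1/(dv^*)$\\ \hline
Deterministic & $1.594$ & $1.594$ & $0.314$\\
Erlang, two phases & $1.236$ & $0.962$ & $0.520$\\
Hyperexponential, rates $2$ and $1/2$ & $0.781$ & $0.941$ & $0.532$\\
Exponential & $1$ & $0.693$ & $0.721$
\end{tabular}
\caption{Optimal constants for $d=2$. With exponential sizes, the constant is $1$ for FCFS redundancy and $1.443$ for SQ($2$).}
\label{tab:constants}
\end{table}

Since $d\log d>d-1$, the next result shows that PS does not attain \eqref{eq:headline}.

\begin{proposition}\label{prop:ps}
For exponential sizes, the mean delay $T_n^{\rm PS}$ under PS satisfies
\[
\liminf_{n\to\infty}T_n^{\rm PS}\geq\frac1{d-1}\Bigl(\log\frac1\epsilon-\log\Bigl(3+\log_d\frac1\epsilon\Bigr)\Bigr).
\]
\end{proposition}

\begin{proof}
Let $X_i$ count the jobs with server set $i$, and let $Q$ count the jobs compatible with a fixed server. Theorems~2 and~3 of~\cite{GM} state that the chain $(X_i)$ is positive recurrent and stochastically monotone, with $\E Q\leq\lambda/\epsilon$ in steady state. In particular $T_n^{\rm PS}=\E Q/(d\lambda)$.

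By Harris's theorem~\cite{Harris}, a monotone chain on a finite partially ordered set whose jumps are all between comparable states preserves positive association. Blocking arrivals to set $i$ when $X_i$ is at a fixed cap keeps our chain monotone. Starting it empty, and letting first the cap and then time tend to infinity, we find that the stationary $X_i$ are associated. As $Q$ is a sum of $k=\binom{n-1}{d-1}$ of them, and $d^{-X_i}\geq1-(1-1/d)X_i$, for large $n$ we have
\[
\E d^{-Q}\geq\Bigl(1-\Bigl(1-\frac1d\Bigr)\frac{\E Q}{k}\Bigr)^k=e^{-(1-1/d)\E Q}+o(1).
\]
On the other hand $\prob(Q=0)=\epsilon$, and balancing the flows between $q$ and $q+1$ gives $\prob(Q=q+1)\leq d\,\prob(Q=q)$. Thus $\E d^{-Q}\leq\sum_{q\geq0}\min(\epsilon,d^{-q})\leq\epsilon(3+\log_d(1/\epsilon))$. Comparing the two bounds proves the claim.
\end{proof}

\section{A lower bound for all policies} \label{sec:lower}

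\noindent\emph{Proof of Theorem~\ref{thm:main}, part 1.}
Take a policy with $T<\infty$ and fix a server. Let $Q(t)$ be the number of compatible jobs present and $W(t)$ their total remaining size. Given $\F_t$, these remaining sizes are independent, and that of a job with attained service $a$ has the law of $S_a$. Therefore
\begin{equation}\label{eq:M}
M_t:=\E\bigl[e^{-\theta W(t)}\mid\F_t\bigr]\geq e^{-v^*Q(t)} .
\end{equation}
Suppose that during $(t,t+1]$ the server sees $A$ compatible arrivals, of total size $B$, and leaves capacity $\iota\in[0,1]$ unused. Then $W(t+1)\leq W(t)+B-1+\iota$, and so
\[
e^{-\theta(W(t)+B-1)}\leq e^{-\theta W(t+1)}e^{\theta\iota}\leq e^{-\theta W(t+1)}+e^\theta\iota .
\]
Conditioning on $\F_t$ and $A$ gives
\[
\E[M_{t+1}\mid\F_t,A]\geq M_t\,\xi-e^\theta\,\E[\iota\mid\F_t,A],\qquad \xi=e^{\theta-v(0)A}.
\]
The variable $\xi$ is independent of $\F_t$, and $\E\xi=e^{\theta\epsilon}\geq1$ by \eqref{eq:theta}.

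For $y>0$ let $\Phi(z)=z-y\log(1+z/y)$. This function is convex on $[0,\infty)$ with $0\leq\Phi'\leq1$. By Jensen's inequality, $\E\Phi(M_{t+1})\geq\E\Phi(M_t\xi)-e^\theta\E\iota$. With $g(s)=s-\log(1+s)\geq0$, we have the identity
\[
\Phi(z\xi)-\Phi(z)=z\Phi'(z)(\xi-1)+y\,g\Bigl(\frac{z(\xi-1)}{z+y}\Bigr).
\]
The first term on the right has nonnegative mean. If $z\geq y$ and $A=0$, the argument of $g$ is at least $(e^\theta-1)/2$. Since $\prob(A=0)\geq e^{-d}$, there is $c>0$, depending only on $d$ and $\theta$, such that
\begin{equation}\label{eq:drift}
\E\Phi(M_{t+1})-\E\Phi(M_t)\geq c\,y\,\prob(M_t\geq y)-e^\theta\E\iota .
\end{equation}

As $T<\infty$, there are times $t_k\to\infty$ along which $\E N(t_k)$ is bounded. For any $\ell$, the expected work present at $t_k$ is at most $\ell\,\E N(t_k)+n\lambda t_k\E[S;S>\ell]$, so it is $o(t_k)$. The expected capacity left unused by all servers in $[0,t_k]$ is therefore $n\epsilon t_k+o(t_k)$.

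Now take $y=e^{-v^*q}$ and average \eqref{eq:drift} over the servers and over $t\in[0,t_k-1]$. The left side tends to zero, because $0\leq\Phi(M_t)\leq1$. If $\bar Q_k$ denotes $Q$ at a uniformly chosen server and time in this interval, then \eqref{eq:M} gives $\limsup_k\prob(\bar Q_k\leq q)\leq C\epsilon e^{v^*q}$. The counts $Q$ of all servers sum to $dN$, and hence
\[
d\lambda T\geq\liminf_k\E\bar Q_k\geq\sum_{q\geq0}\bigl(1-C\epsilon e^{v^*q}\bigr)^+\geq\frac1{v^*}\log\frac1\epsilon-C'. \qquad\qed
\]

\begin{remark}
Suppose that each job must be assigned on arrival to a single server, which alone processes it. The same proof applies with $Q$ and $W$ counting only assigned jobs. The counts now sum to $N$, so $T\geq\frac1{v^*}\log\frac1\epsilon-C$. When $v^*$ and $\E S^2$ are finite, every size-blind policy of this kind therefore loses a factor of at least $d$ to leading order, whatever discipline the servers use.
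\end{remark}

\section{The reserve policy} \label{sec:policy}

From now on $\E S^2<\infty$, $a$ is fixed, $v=v(a)$, and $\epsilon\leq1/10$ is sufficiently small. The letters $C$ and $c$ denote positive constants that depend only on $d$, $a$ and the law of $S$. Set
\[
\kappa=\Bigl\lceil\frac{v}{v(0)}\Bigr\rceil,\qquad \beta=\frac1{16d},\qquad K=\Bigl\lceil\frac1v\log\frac1\epsilon\Bigr\rceil+k_0 .
\]
The policy involves a small constant $\eta$ and large integers $x_0$, $k_0$ and $b$. They will be chosen in this order, independently of $\lambda$. The constants in our lemmas do not depend on $b$. With $\gamma=\sum_{x\geq x_0}x^{-3}$, we require from the outset that
\begin{equation}\label{eq:x0}
x_0\geq\max(2\kappa,a+1),\qquad d\gamma\,(\kappa+a+\E S_a)\leq\beta/4 .
\end{equation}

The policy creates some \emph{dummy} jobs, whose sizes it simulates. Until Section~\ref{sec:longrun} we treat them as ordinary jobs, so a server working on a dummy counts as busy. Each server holds jobs in three places.
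\begin{itemize}
\item A \emph{queue} of $L$ private jobs that have received no service.
\item An \emph{active list} of private jobs, which it serves one at a time in order.
\item $K$ \emph{slots}, numbered $x_0,\dots,x_0+K-1$. A slot is empty, or holds a \emph{shared} job, or holds a \emph{claimed} job. A shared job occupies the same slot at all its $d$ servers. A claimed job is private.
\end{itemize}
With $V$ the number of empty slots, the \emph{level} of the server is
\[
I=L-\kappa V-x_0 .
\]
The server is \emph{low} if $I<0$, \emph{middle} if $0\leq I<b$, and \emph{high} if $I\geq b$. An \emph{excursion} is a maximal time interval in which it is low. During an excursion its \emph{severity} $\Sigma$ is the larger of $-I$ and the age of the excursion. At other times $\Sigma=0$.

A server is \emph{eligible} for slot $x$ if that slot holds no shared job, $\Sigma\leq\eta x/2$, and no compatible labelled job (see rule~1) arrived in the preceding $a$ time units. The rules are as follows.

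\begin{enumerate}
\item \emph{Placement.} An arriving job receives the slot number $x$ as a label with probability $x^{-3}$, and no label with the remaining probability. If it has label $x$ and all its servers are eligible for $x$, it is placed in their slots $x$ as a shared job. Any claimed job that it displaces goes to the end of its owner's active list. The $d$ servers then interrupt their work and serve the new job together until it has received service $a$. We call this its \emph{trial}. If the job finishes during the trial, its slots become empty.

\item \emph{Routing.} A job that is not placed joins the queue of one of its servers. It picks the low server with the oldest excursion, failing that a middle server, and failing that a high server. Ties are broken uniformly at random.

\item \emph{Claims.} Each server has a clock with period $\epsilon^2$ and an independent uniform phase. At each tick it claims all shared jobs in its slots $x\leq\Sigma$, except one on trial. The corresponding slots at the other servers become empty.

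\item \emph{Service.} Outside trials, a server works on its active list. When the list is empty, the server \emph{starts} a job by moving it to the list. It takes the first job in its queue or, if $L=0$, the claimed job with the smallest slot number. If it has neither, it idles.

\item \emph{Dummies.} At the points of a Poisson process of rate $2$, each server polls $m$ other servers chosen at random. The poll \emph{succeeds} if more than $3\beta m/2$ of them are low. If it succeeds and the polling server is low, a dummy with size distributed as $S$ joins that server's queue.
\end{enumerate}

Suppose that the polled servers are low independently with probability $p$. By Hoeffding's inequality we can choose $m=O(\log(1/\epsilon))$ so that
\begin{equation}\label{eq:poll}
\prob(\text{success})\leq\epsilon/4\ \text{ if }p\leq\beta,\qquad \prob(\text{success})\geq3/4\ \text{ if }p\geq2\beta .
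\end{equation}

At time $0$ each server has $x_0$ dummies in its queue and starts one more, all distributed as $S$. For each slot number independently, the servers are partitioned uniformly at random into groups of $d$, and each group shares a dummy distributed as $S_a$. Fewer than $d$ servers are left over, and their slot is empty.

Trials at a server never overlap. If $a=0$, which is an optimal choice for exponential sizes, there are no trials and every job receives all its service from one server.

\section{The cavity process} \label{sec:cavity}

In this section we let $n\to\infty$ with all other parameters fixed. We then show that long or deep excursions are rare in the limit.

The \emph{neighbours} of a server are the other servers of its compatible jobs, including its initial shared dummies, and the servers that it polls. Fix a horizon $\tau$ and explore $r$ generations of neighbours from one server, the \emph{root}, using events up to time $\tau$. The probability of a collision between different parts of the exploration tends to zero as $n\to\infty$. The explored structure thus converges in total variation to the first $r$ generations of a random tree. In this tree every vertex has $K$ initial shared jobs, Poisson arrivals of rate $d\lambda$, and polls at rate $2$. Each job leads to $d-1$ new vertices, except the job through which the vertex was reached, and each poll leads to $m$ new vertices. We call the subtree generated by a vertex its \emph{branch}.

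We run the policy on the tree \emph{truncated at depth $r$} by declaring that vertices of depth $r$ are always middle, are never eligible and never claim. Because of the random phases, the ticks of a clock almost surely do not coincide with unrelated events.

\begin{lemma}\label{lem:local}
Almost surely, the trajectory of the root on $[0,\tau]$ in the truncated tree is the same for all large $r$. The trajectory of a fixed server in the $n$-server system converges to this limit in total variation.
\end{lemma}

\begin{proof}
Compare two systems that have the same first $r$ generations, but in which the vertices of depth $r$ behave arbitrarily. The first discrepancy at a vertex of smaller depth must come from an adjacent vertex that has depth $r$ or had an earlier discrepancy. It is transmitted at an arrival or poll involving both, or at a tick of that vertex. A discrepancy at the root therefore yields a self-avoiding path of $r$ steps, carrying such events at decreasing times in $[0,\tau]$. Summed over the paths, the joint intensity of these $r$ times is at most $\Lambda^r$, where $\Lambda$ depends on $\tau$ and the parameters but not on $r$. The expected number of such paths is at most $(\Lambda\tau)^r/r!$. This is summable in $r$, which proves the first claim. Letting $n\to\infty$ and then $r\to\infty$ proves the second.
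\end{proof}

We call the limit the \emph{cavity process}. The jobs that a server holds up to time $\tau$ come from its initial jobs, arrivals and polls, so their number and size are dominated uniformly in $n$. The corresponding expectations therefore converge as well.

On the tree, truncated or not, a neighbour affects the root in only two ways. The first is through its \emph{status} (level, excursion age and eligibility) just before the arrival or poll that joins them. The second, if their common job is shared, is through its \emph{claim time} $\zeta$. This is the time at which the neighbour would claim the job if the job survived its trial and no other server claimed it. Both are functions of the neighbour's branch, and distinct branches are independent.

Let $\G_t$ be the history of the root, excluding sizes not yet revealed, and let $\rho$ be a stopping time. The preceding description gives two properties, conditionally on $\G_\rho$.
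\begin{itemize}
\item[(P1)] Later arrivals and polls, marked with the statuses of the neighbours involved, form a Poisson process. The statuses at a given time are independent and identically distributed. On the infinite tree they have the law of the root's status.
\item[(P2)] The neighbours' claim times for the jobs that the root currently shares are independent. Each is conditioned only on that neighbour's eligibility at placement and on $\zeta>\rho$.
\end{itemize}

The estimate that we need is the following. Put $q_x=x^{-2d-3}$. Consider a job placed in slot $x$ at time $s$, and condition on the neighbour being eligible then. For an initial job take $s=0$ and no conditioning. We shall prove that
\begin{equation}\label{eq:H}
\prob(\zeta>t+x+1)\geq(1-q_x)\,\prob(\zeta>t)\qquad\text{for all }t\geq s.
\end{equation}
We first assume \eqref{eq:H} for the neighbours of the root, and then deduce it for the root itself.

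\begin{lemma}\label{lem:excursion}
There are $\eta\in(0,1)$, $C$ and $c$ such that the following holds for all sufficiently large $x_0$, on the infinite tree or any truncation. Suppose that the neighbours of the root satisfy \eqref{eq:H}. Let $\rho$ be a stopping time and $z\geq1$. On the event $-\eta z\leq I(\rho)<0$, with conditional probability at least $1-Ce^{-cz}$ given $\G_\rho$, the current excursion ends before time $\rho+z$ and $I>-z$ until it ends.
\end{lemma}

\begin{proof}
While the root is low, a job joins its queue at every successful poll and at every unlabelled arrival with no other low server. Let $p$ be the probability that a neighbour is low at the time in question. If $p\leq2\beta$, these arrivals have intensity $d\lambda(1-\gamma)(1-p)^{d-1}\geq3/2$ or more. If $p>2\beta$, successful polls have intensity at least $3/2$ by \eqref{eq:poll}. By (P1) and thinning, these events include a Poisson process $A(u)$ of rate $3/2$, where $u$ is the time since $\rho$.

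Consecutive starts are separated by at least the size of the earlier job. So the numbers of queued jobs and of claimed jobs started in $(\rho,\rho+u]$ are bounded by renewal counting processes $\nu(u)$ and $\nu'(u)$, with gaps distributed as $S$ and $S_a$ and with a renewal at $0$. Let $H$ be the number of times in $(\rho,\rho+z]$ that a slot is emptied by a neighbour's claim or by a job finishing in its trial. Put $D=8/\E S_a$ and $\eta=1/(8(2+\kappa+\kappa D))$, and consider the events
\[
A(u)-\nu(u)\geq u/4-\eta z\ \text{ for all }u\geq0,\qquad \nu'(4\eta z)\leq D\eta z,\qquad H\leq\eta z .
\]
The first two fail with probability at most $Ce^{-cz}$, by Chernoff bounds for the lower tails of Poisson processes and of sums of nonnegative variables.

For the third, $H-1$ is at most the number of labelled arrivals in $(\rho,\rho+z]$, plus the number of currently shared jobs with a neighbour's claim time in that interval. By (P2) and \eqref{eq:H}, the latter is a sum of independent indicators with total mean at most $dz\sum_{x\geq x_0}q_x$. The former is Poisson with mean at most $d\gamma z$. For large $x_0$ the two means add to at most $\eta z/2$. A further Chernoff bound gives failure probability $Ce^{-cz}$, uniformly in such $x_0$.

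Suppose that all three events occur. While the excursion lasts we have $L(\rho+u)\geq L(\rho)+u/4-\eta z$. The queue is thus nonempty for $u>4\eta z$, so at most $D\eta z$ claimed jobs are started. Hence, as long as the excursion lasts and $u\leq z$,
\[
I(\rho+u)\geq u/4-(2+\kappa+\kappa D)\eta z=u/4-z/8 .
\]
Both conclusions follow.
\end{proof}

The level falls by at most $\kappa$ at each event, and the only falls that can coincide are the end of a trial and the following start. So each excursion begins with $I\geq-2\kappa$. Also, an excursion can end only at an arrival or a poll. Under the hypothesis of Lemma~\ref{lem:excursion} we obtain two facts, both conditionally on the past.
\begin{itemize}
\item[(E1)] A new excursion reaches severity $z$ with probability at most $Ce^{-cz}$.
\item[(E2)] The expected number of excursions beginning in an interval of length $\ell$ is at most $1+(d+2)\ell$.
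\end{itemize}

\begin{lemma}\label{lem:claims}
If $x_0$ is large enough, \eqref{eq:H} holds on the infinite tree. Moreover the cavity process satisfies $\prob(\Sigma(t)\geq z)\leq Ce^{-cz}$ for all $t,z\geq0$.
\end{lemma}

\begin{proof}
We prove \eqref{eq:H} for truncated branches by induction on their depth. At depth zero $\zeta=\infty$. For the inductive step, give the root a job in slot $x$ at time $s$ that survives its trial and that no other server claims. Let $\zeta$ be the root's claim time. Lemma~\ref{lem:excursion}, (E1) and (E2) apply to this process after time $s$, with the same proofs.

Fix $t\geq s$ and put $t_0=t-x-a-1$. If $t_0\leq s$, let $\rho=s$. Otherwise let $\rho$ be the first time from $t_0$ on at which the root is not low. In the second case, a root that is low throughout $[t_0,t]$ claims the job by time $t$. In both cases, therefore,
\[
\{\zeta>t\}\subseteq B:=\{\rho\leq t,\ \zeta>\rho\}\in\G_\rho ,
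\]
and $\Sigma(\rho)\leq\eta x/2$ on $B$.

A claim in $(\rho,t+x+1]$ requires the severity to reach $x$. For an excursion in progress at $\rho$, this has probability at most $Ce^{-cx}$ by Lemma~\ref{lem:excursion} with $z=x/2$. For later excursions it has probability at most $Cxe^{-cx}$ by (E1) and (E2), since the interval has length at most $2x+a+2$. These constants do not depend on $x_0$, so we can fix $x_0$ such that the sum is at most $q_x$ for all $x\geq x_0$. Then
\[
\prob(\zeta>t+x+1)\geq(1-q_x)\prob(B)\geq(1-q_x)\prob(\zeta>t).
\]
This completes the induction. By the proof of Lemma~\ref{lem:local}, eligibility and the events $\{\zeta>t\}$ stabilise as the depth grows, so \eqref{eq:H} passes to the infinite tree.

Now (E1) and (E2) hold for the cavity process. Summing over the unit interval in which the current excursion began gives $\prob(\Sigma(t)\geq z)\leq C\sum_{k\geq0}e^{-c\max(k,z)}$, which proves the tail bound.
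\end{proof}

\section{Uniform bounds} \label{sec:uniform}

We now work with the cavity process. Let $Z(t)$ be the number of jobs held by the root, with shared jobs given weight $1/d$. Let $X(t)$ be the unweighted number of jobs that it holds plus their total remaining size.

\begin{theorem}\label{thm:uniform}
The constants $k_0$ and $b$ can be chosen so that, for all sufficiently small $\epsilon$,
\[
\sup_{t\geq0}\E Z(t)\leq\frac Kd+C .
\]
For each such $\epsilon$, the family $(X(t))_{t\geq0}$ is uniformly integrable.
\end{theorem}

The proof uses three lemmas. The first bounds idle time, and shows that work cannot build up unless dummies are being added. The second shows that almost all slots hold shared jobs. The third controls the high servers, so that when low servers are common enough to trigger dummies, the mean level must be moderate.

\begin{lemma}\label{lem:idle}
If $k_0$ is large enough and $\epsilon$ is small enough, the expected idle time of the root in any interval $[s,t]$ is at most $\epsilon(t-s)/2+C$.
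\end{lemma}

\begin{proof}
We first bound the time during which the root holds no job at all. This can happen only in an excursion. Consider one that begins at time $\rho$. Then $L(\rho)\geq\kappa V(\rho)$, because $I(\rho)\geq-2\kappa$ and $x_0\geq2\kappa$.

Call the job in slot $x$ at time $\rho$ \emph{safe} if it is claimed, or if it is shared, not on trial, and no neighbour's claim time for it lies in $(\rho,\rho+x+1]$. No neighbour takes a safe job during the excursion: if the excursion lasts until $\rho+x+1$, the root has claimed the job by then. Let $W_0$ be the total remaining size of the safe jobs and the queued jobs at time $\rho$. By (P2), \eqref{eq:H} and $\kappa v(0)\geq v$,
\begin{equation}\label{eq:W0}
\E[e^{-\theta W_0}\mid\G_\rho]\leq e^{-vV(\rho)}\prod_x\bigl(e^{-v}+dq_x\bigr)\leq Ce^{-vK}.
\end{equation}
Here the product is over the occupied slots whose job is not on trial. There are at least $K-V(\rho)-1$ of them.

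Call an arrival at time $\rho+u$ \emph{sure} if all its other servers have severity less than $u$ and it has no label $x\geq2u/\eta$. While the excursion lasts, a sure arrival cannot be placed, and it is routed to the root. By (P1) and Lemma~\ref{lem:claims}, given $\G_\rho$ the sure arrivals form a Poisson process independent of $W_0$, with intensity $d\lambda-r(u)$, where
\[
0\leq r(u)\leq Ce^{-cu}+d\sum_{x\geq\max(x_0,2u/\eta)}x^{-3},\qquad \int_0^\infty r(u)\,\dd u\leq C .
\]
Let $B(u)$ be their total size up to time $\rho+u$, and let $\Delta=\sup_{u\geq0}(u-B(u))$.

Let $\theta'$ be the positive solution of $\theta'=d\lambda(1-\E e^{-\theta'S})$. Since $\theta$ is a simple root of \eqref{eq:theta}, we have $\theta-C\epsilon\leq\theta'\leq\theta$. The process
\[
\exp\Bigl(\theta'(u-B(u))-(1-\E e^{-\theta'S})\int_0^ur\Bigr)
\]
is a martingale, so $\prob(\Delta\geq w\mid\G_\rho)\leq Ce^{-\theta'w}$.

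If the root holds no job at a time $\rho+u$ in the excursion, it has done at least $W_0+B(u)$ work since $\rho$. The time it spends without a job during the excursion is therefore at most $(\Delta-W_0)^+$. By Jensen's inequality and \eqref{eq:W0}, this has conditional mean at most
\[
C\,\E[e^{-\theta'W_0}\mid\G_\rho]\leq Ce^{-vK\theta'/\theta}\leq C\epsilon\,e^{-vk_0/2}.
\]
Sum this over the excursions beginning in $[s-1/\epsilon,t]$, using (E2). An earlier excursion meets $[s,t]$ only if $\Sigma(s)\geq1/\epsilon$, which has probability at most $Ce^{-c/\epsilon}$. For large $k_0$ and small $\epsilon$, the expected time without a job in $[s,t]$ is thus at most $\epsilon(t-s)/4+C$.

It remains to consider a root that idles while holding a shared job. Then $L=0$ and it holds no claimed job. If $x$ is its first occupied slot, then $V\geq x-x_0$, so $\Sigma\geq-I\geq x$. Unless something else happens first, it claims and starts this job at its next tick. Each such idle instant is therefore followed within time $\epsilon^2$ by a start, a labelled arrival or the loss of a shared job. The expected number of starts per unit interval is bounded by the renewal comparison in Lemma~\ref{lem:excursion}, and the number of losses is at most $K$ plus the number of labelled arrivals. This kind of idleness thus contributes at most $\epsilon^2(K+C(t-s+1))$, which is at most $\epsilon(t-s)/4+C$ for small $\epsilon$.
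\end{proof}

\begin{lemma}\label{lem:slots}
At any time, the expected number of slots of the root that hold no shared job is at most $C$.
\end{lemma}

\begin{proof}
Call a shared job \emph{good} if it is initial or its size exceeds $a$. Let $w_x(t)$ be the probability that slot $x$ holds no good shared job at time $t$, so that $w_x(0)=0$. Put $\ell=a+1\leq x_0$.

Consider a good shared job that is in slot $x$ at time $t$, or is placed there during $(t,t+\ell]$. Its $d$ servers, including the root, have independent branches once the job is removed from the tree. By \eqref{eq:H}, it is claimed by time $t+\ell$ with conditional probability at most $dq_x$. The expected number of such jobs is at most $1+d\ell$. So the slot loses at most $Cq_x$ good shared jobs in expectation during $(t,t+\ell]$.

Let $u\in(t+a,t+\ell]$. The root is eligible for $x$ at time $u$ if the slot held no good shared job at $t$, no labelled job arrived in $(t,u)$, and $\Sigma(u)\leq\eta x/2$. By Lemma~\ref{lem:claims}, eligibility has probability $e_x(u)\geq e^{-d\ell}w_x(t)-Ce^{-cx}$. By (P1), good jobs are placed in the slot at mean rate $d\lambda x^{-3}\prob(S>a)e_x(u)^d$. Consequently
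\[
w_x(t+\ell)\leq w_x(t)+Cq_x-cx^{-3}\bigl((w_x(t)-Ce^{-cx})^+\bigr)^d ,
\]
and $w_x\leq w_x(t)+Cq_x$ throughout $[t,t+\ell]$. Since $q_x=x^{-3}(x^{-2})^d$, we have $w_x(t+\ell)\leq w_x(t)$ whenever $w_x(t)$ exceeds a suitable constant times $x^{-2}$. Induction over multiples of $\ell$ gives $w_x(t)\leq Cx^{-2}$ for all $t$. Summing over $x$ proves the lemma.
\end{proof}

Let $p^-(t)$ and $p^+(t)$ be the probabilities that the root is low and high at time $t$. Let $R(t)$ be the remaining work on its active list plus the remaining duration of any trial.

\begin{lemma}\label{lem:high}
If $p^+\leq1-\beta/2$ on $[0,t]$, then $\E[R(t)+(I(t)-b)^+]\leq C$. If this hypothesis holds for all $t$, then $(X(t))_{t\geq0}$ is uniformly integrable.
\end{lemma}

\begin{proof}
Queued jobs have independent unrevealed sizes, so we may generate sizes as follows. Maintain $(I-b)^+$ tokens, each of which receives an independent size distributed as $S$ when it is created. A job started while there are tokens uses up the oldest token and takes its size. Any other decrease of $(I-b)^+$ discards the newest tokens. All other jobs draw their remaining sizes on entering the active list. Let $Y$ be $R$ plus the total size of the tokens. The tokens present have not affected the dynamics, so $\E Y=\E[R+(I-b)^+]$.

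While $Y>0$, it decreases at unit rate between jumps. When $Y=0$, a start may raise it by an independent size distributed as $S$ or $S_a$. There are only two other kinds of upward jump.
\begin{itemize}
\item An unlabelled job whose servers are all high may be routed to the root, adding one token. By (P1), such jobs belong to a Poisson stream of intensity at most $\lambda(p^+)^{d-1}\leq1-\beta/2$.
\item A labelled arrival adds at most $\kappa$ tokens, one displaced job, and a trial of duration at most $a$.
\end{itemize}
By \eqref{eq:x0}, these jumps are dominated by a homogeneous compound Poisson process $J$ with finite variance and mean rate at most $1-\beta/4$.

Put $\delta=\beta/8$. Looking back to the last time at which $Y$ was zero, we find
\[
Y(t)\leq\sup_{s\leq t}\bigl(J[s,t]-(1-\delta)(t-s)\bigr)+\max_s\bigl(\xi_s-\delta(t-s)\bigr)^+=:Y_1+Y_2 .
\]
The maximum is over the times $s\in[0,t]$ of starts made when $Y=0$, and $\xi_s$ is the size drawn at such a start. The variable $Y_1$ is stochastically bounded by the stationary workload of a stable $M/G/1$ queue, which has finite mean by the Pollaczek--Khinchine formula. Since the expected number of starts per unit interval is bounded, for $y\geq0$ we have
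\[
\E(Y_2-y)^+\leq C\sum_{k\geq0}\bigl(\E(S-y-\delta k)^++\E(S_a-y-\delta k)^+\bigr).
\]
As $\E S^2<\infty$, this is finite and tends to zero as $y\to\infty$. Thus $\E Y(t)\leq C$, and the variables $Y(t)$ are uniformly integrable if the hypothesis holds for all $t$.

Apart from the active list and the queued jobs represented by tokens, the root holds at most $b+x_0+(\kappa+1)K$ jobs. Their number and size are uniformly integrable. The number of tokens plus the number of jobs on the active list is at most $1+C\,\E[Y(t)\mid\G_t]$, because all but one of them have unrevealed sizes distributed as $S$ or $S_a$. Conditional expectation preserves uniform integrability, so the claim about $X(t)$ follows.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:uniform}.}
Let $U(t)$ be the remaining size of the jobs held by the root, with shared jobs given weight $1/d$. In the finite system these quantities sum to the total work. By symmetry and Lemma~\ref{lem:local},
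\begin{equation}\label{eq:work}
\E U(t)-\E U(s)=-\epsilon(t-s)+\E[\text{idle time in }(s,t]]+\E[\text{dummy work added in }(s,t]].
\end{equation}
In particular $f(t)=\E U(t)-K\,\E S_a/d$ is continuous.

Queued jobs have mean size one, and jobs in slots, apart from one on trial, have mean remaining size $\E S_a$. A job on trial has bounded mean remaining size. Since $L=I+\kappa V+x_0$, Lemma~\ref{lem:slots} gives
\begin{equation}\label{eq:f}
\bigl|f(t)-\E I(t)-\E R(t)\bigr|\leq C .
\end{equation}
There is therefore a constant $C_0$, independent of $b$ and $\epsilon$, such that $f(0)\leq C_0$ and the following hold.
\begin{enumerate}
\item[(i)] $f(t)\geq b\,p^+(t)-C_0$ for all $t$. This follows from \eqref{eq:f} and Lemma~\ref{lem:claims}, since the negative part of $I$ is at most $\Sigma$.
\item[(ii)] If $p^+\leq1-\beta/2$ on $[0,t]$ and $p^-(t)\geq\beta$, then $f(t)\leq b(1-\beta)+C_0$. This follows from \eqref{eq:f} and Lemma~\ref{lem:high}, since $I\leq b\,1(I\geq0)+(I-b)^+$.
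\item[(iii)] If $p^-<\beta$ on $(s,t]$, then $f(t)\leq f(s)+C_0$. This follows from \eqref{eq:work} and Lemma~\ref{lem:idle}, since by \eqref{eq:poll} dummy work is then added at mean rate at most $\epsilon/2$.
\end{enumerate}

Fix $b>6C_0/\beta$. Suppose that $f$ reaches the value $b(1-\beta/2)-C_0$, for the first time at $t$. By (i), $p^+\leq1-\beta/2$ on $[0,t]$. Let $s$ be the supremum of the times in $[0,t]$ at which $p^-\geq\beta$, with $s=0$ if there are none. By (ii) and continuity, $f(s)\leq b(1-\beta)+C_0$. Then (iii) gives
\[
f(t)\leq b(1-\beta)+2C_0<b(1-\beta/2)-C_0 ,
\]
which is a contradiction.

So $f$ stays below this value, and by (i) Lemma~\ref{lem:high} applies at all times. This gives the uniform integrability. Together with Lemma~\ref{lem:slots} it also bounds $\E L(t)$, the mean number of claimed jobs, and the mean length of the active list, which is at most $1+\E R(t)/\E S_a$. Shared jobs contribute at most $K/d$ to $Z(t)$. \qed

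\section{Long-run delay in finite systems} \label{sec:longrun}

Theorem~\ref{thm:uniform} lets $n\to\infty$ before $t\to\infty$, whereas the mean delay involves the opposite order. We bridge the two by restarting the policy.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main}, part 2.}
Each server sets aside capacity $\epsilon/2$ for an FCFS \emph{backup queue}, and uses the rest to run the reserve policy. After a change of time unit, the reserve policy faces load $\lambda'=\lambda/(1-\epsilon/2)$, with $\epsilon/2\leq1-\lambda'\leq\epsilon$. We choose its parameters for this load.

Divide time into epochs of length $\tau$. At the end of an epoch all dummies are discarded. Each real job moves to the backup queue of a server that holds it, chosen at random if the job is shared. The reserve policy then restarts from a fresh initial state. Its evolutions in different epochs are independent and identically distributed. By Lemma~\ref{lem:local}, Theorem~\ref{thm:uniform} and bounded convergence, the time-average number of real jobs per server outside the backup queues has upper limit at most $K/d+C$ as $n\to\infty$, for every $\tau$.

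It remains to show that, with $\epsilon$ fixed, the backup queues are negligible for large $\tau$. Let $X_n$ be the number plus the total remaining size of the jobs moved to a given backup queue at the end of an epoch. Let $\bar X$ be the number plus the total size of the real jobs compatible with that server that arrived during the epoch. This is a compound Poisson variable whose law does not depend on $n$, and $\E\bar X\leq2d\tau$. If $X$ is the variable of Theorem~\ref{thm:uniform} at the end of the epoch, Lemma~\ref{lem:local} gives $\limsup_n\E X_n\leq\E X$, which is bounded in $\tau$. It also gives, for every $y>0$,
\[
\limsup_{n\to\infty}\E X_n^2\leq\E\min(X,\bar X)^2\leq y^2+4d\tau\,\E[X;X>y]+\E[\bar X^2;\bar X>4d\tau].
\]
The last term is $o(\tau)$. Indeed, $\bar X\leq2(\bar X-\E\bar X)$ on that event, whose probability tends to zero, and the variables $(\bar X-\E\bar X)^2/\tau$ are uniformly integrable as $\tau\to\infty$, by the central limit theorem and the constancy of their means. Since $X$ is uniformly integrable over $\tau$, letting $\tau\to\infty$ and then $y\to\infty$ shows that $\limsup_n\E X_n^2=o(\tau)$.

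The work $B$ in the backup queue just before a transfer follows a Lindley recursion with independent inputs bounded by copies of $X_n$, and with service $\epsilon\tau/2$ per step. For large $\tau$ and then large $n$, Kingman's bound~\cite{Kingman} gives
\[
\E B\leq\frac{\E X_n^2}{\epsilon\tau-2\E X_n}
\]
at every step. The jobs of one transfer spend a total time of at most $2X_n(B+X_n)/\epsilon$ in the backup queue, and $X_n$ is independent of $B$. The time-average number of jobs in this queue is thus at most
\[
\frac2{\epsilon\tau}\Bigl(\frac{\E X_n\,\E X_n^2}{\epsilon\tau-2\E X_n}+\E X_n^2\Bigr).
\]
This tends to zero when $n\to\infty$ and then $\tau\to\infty$. Fixing a large $\tau$, we conclude that
\[
\limsup_{n\to\infty}T_n^*(\lambda)\leq\frac1\lambda\Bigl(\frac Kd+C\Bigr)\leq\frac1{dv}\log\frac1\epsilon+C_a ,
\]
where the last step uses the boundedness of $\epsilon\log(1/\epsilon)$. \qed

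\begin{remark}
The same proofs give the leading constant when sizes are known on arrival and $\E S^2<\infty$. It is $1/(d\theta s_{\max})$, where $s_{\max}\in(0,\infty]$ is the essential supremum of $S$. For the lower bound, include the sizes in $\F_t$ and replace \eqref{eq:M} by $M_t\geq e^{-\theta s_{\max}Q(t)}$. For the upper bound, let a placed job skip its trial if its size exceeds $a$, and ignore sizes otherwise. This replaces $S_a$ by $a+S_a$ and $v(a)$ by $\theta a+v(a)$, which tends to $\theta s_{\max}$ as $a\uparrow s_{\max}$.
\end{remark}

\section{Conclusion and Discussions} \label{sec:discussion}

We have found the leading term of the smallest mean delay that size-blind scheduling can obtain from $d$ random servers per job, for fixed $d$ and sizes of finite variance, as $n\to\infty$ and then $\lambda\to1$. For exponential sizes the answer is exact up to a bounded term, and it is attained without ever serving a job at two servers. In this regime the gain comes from the fact that one waiting job can serve as a safety stock for $d$ servers at once.

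The reserve policy uses only local messages, small random polls and a common schedule of restarts. It was nevertheless designed for the proof. It depends on $\lambda$, it sometimes idles on purpose, and we have not tried to make its additive constant small, so our results do not show that it beats FCFS at moderate loads. It would be useful to know whether a simple stationary rule has the same leading term for exponential sizes. A natural candidate is to serve the job whose other servers have the most jobs.

Our upper bound gives no estimate of how large $n$ must be in terms of $\lambda$, and so does not cover limits in which both vary together. The additive constant in \eqref{eq:headline}, and the true order of growth when $v^*=\infty$, also remain undetermined.

\begin{thebibliography}{99}

\bibitem{ARV}
E.~Anton, R.~Righter, and I.~M. Verloop.
Efficient scheduling in redundancy systems with general service times.
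arXiv:2206.10164, 2022.

\bibitem{BW}
S.~L. Bell and R.~J. Williams.
Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: asymptotic optimality of a threshold policy.
\emph{Ann. Appl. Probab.}, 11(3):608--649, 2001.

\bibitem{BC}
T.~Bonald and C.~Comte.
Balanced fair resource sharing in computer clusters.
\emph{Performance Evaluation}, 116:70--83, 2017.

\bibitem{BLP}
M.~Bramson, Y.~Lu, and B.~Prabhakar.
Asymptotic independence of queues under randomized load balancing.
\emph{Queueing Syst.}, 71(3):247--292, 2012.

\bibitem{CBL}
E.~Cardinaels, S.~Borst, and J.~S.~H. van Leeuwaarden.
Heavy-traffic universality of redundancy systems with assignment constraints.
arXiv:2005.14566, 2020.

\bibitem{GM}
A.~Ganesh and A.~Mukhopadhyay.
A model of job parallelism for latency reduction in large-scale systems.
arXiv:2203.08614, 2022.

\bibitem{GHHR}
K.~Gardner, M.~Harchol-Balter, E.~Hyyti\"a, and R.~Righter.
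Scheduling for efficiency and fairness in systems with redundancy.
\emph{Performance Evaluation}, 116:1--25, 2017.

\bibitem{Gardner}
K.~Gardner, M.~Harchol-Balter, A.~Scheller-Wolf, M.~Velednitsky, and S.~Zbarsky.
Redundancy-d: the power of d choices for redundancy.
\emph{Oper. Res.}, 65(4):1078--1094, 2017.

\bibitem{GV}
N.~Gast and B.~Van Houdt.
Approximations to study the impact of the service discipline in systems with redundancy.
arXiv:2401.07713, 2024.

\bibitem{Harris}
T.~E. Harris.
A correlation inequality for Markov processes in partially ordered state spaces.
\emph{Ann. Probab.}, 5(3):451--454, 1977.

\bibitem{HV}
T.~Hellemans and B.~Van Houdt.
Mean waiting time in large-scale and critically loaded power of d load balancing systems.
\emph{Proc. ACM Meas. Anal. Comput. Syst.}, 5(2), 2021.

\bibitem{Kingman}
J.~F.~C. Kingman.
Some inequalities for the queue GI/G/1.
\emph{Biometrika}, 49:315--324, 1962.

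\bibitem{Mitz}
M.~Mitzenmacher.
The power of two choices in randomized load balancing.
\emph{IEEE Trans. Parallel Distrib. Syst.}, 12(10):1094--1104, 2001.

\bibitem{SS}
S.~Shneer and A.~L. Stolyar.
Large-scale parallel server system with multi-component jobs.
\emph{Queueing Syst.}, 98:21--48, 2021.

\bibitem{TX}
J.~N. Tsitsiklis and K.~Xu.
On the power of (even a little) resource pooling.
\emph{Stochastic Systems}, 2(1):1--66, 2012.

\bibitem{VDK}
N.~D. Vvedenskaya, R.~L. Dobrushin, and F.~I. Karpelevich.
Queueing system with selection of the shortest of two queues: an asymptotic approach.
\emph{Problems Inform. Transmission}, 32:15--27, 1996.

\end{thebibliography}

\end{document}
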